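\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dU}{\frac{\delta U}{\delta\nu}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{Mean Field Game with Delay: a Sharp Criterion for\\ Classical Solvability of the Master Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
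\maketitle

\begin{abstract}
We consider a scalar mean field game of borrowing and lending in which the outstanding fraction of a loan is a nonincreasing function of its age, Lipschitz at age zero. The cost of control is quadratic. The other costs are bounded and smooth, may depend on time, and need not be convex. We prove that the master equation has a classical solution for all such Lasry--Lions monotone costs if and only if the controllability Gramian of the repayment schedule satisfies the complete maximum principle. The solution then gives an $O(1/N)$-Nash equilibrium of the $N$-player game. The condition holds on every horizon for mixtures of exponential maturities with finite mean rate. It fails for a fixed maturity shorter than the horizon. When it fails, at any given volatility, the value function is nondifferentiable for an open set of costs.
\end{abstract}

\section{Introduction}

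In the inter-bank model of Carmona, Fouque and Sun \cite{CFS}, banks steer their reserves by borrowing and lending. Carmona, Fouque, Mousavi and Sun \cite{CFMS} added the obligation to repay after a time $\tau$, which puts a delay in the control. Fouque and Zhang \cite{FZ} derived the master equation of the resulting mean field game, solved it for quadratic costs, and used it to approximate the $N$-player game. They left open the extension beyond the linear-quadratic case.

Without delay, the master equation has a global classical solution for smooth Lasry--Lions monotone costs, as shown on the torus by Cardaliaguet, Delarue, Lasry and Lions \cite{CDLL}. No convexity in the state is needed, because the noise smooths the Hamilton--Jacobi--Bellman (HJB) equation. With delay, the state is infinite dimensional, the noise moves it in one direction, and the control moves it in another. It is then unclear whether any smoothing remains.

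Existing results use further structure. The games in \cite{ANV,GR} are linear-quadratic. The nonlinear Hilbert space theory of \cite{FGS} requires nondegenerate noise in the lifted state. The degenerate theory of \cite{SW} assumes that the value function is $C^{1,1}$, a property obtained in \cite{dFSW} from convexity-type conditions. The partial smoothing method of Gozzi and Masiero \cite{GM1} treats delayed controls when the running cost does not depend on the state. Its extension \cite{GM2} uses a range condition which, in the model below, would exclude repayment. In \cite{BdF}, the noise passes through the memory kernel together with the control.

In this paper we determine exactly which repayment schedules preserve the classical theory, for scalar reserves and a quadratic cost of control. Let $K(s)$ be the fraction of a loan outstanding at age $s$. We assume that $K$ is nonincreasing and that $1-K(s)=O(s)$. Its controllability Gramian is
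\[
\Gamma(s,s')=\int_0^{s\wedge s'}K(s-u)K(s'-u)\,du .
\]
Our main result, Theorem \ref{thm:main}, says that the master equation has a classical solution for all bounded, smooth, monotone, possibly time-dependent costs if and only if
\begin{equation}\tag{M}
\begin{gathered}
\text{for every finite $S\subset(0,T]$, the inverse of $\Gamma_S=(\Gamma(s,s'))_{s,s'\in S}$ has}\\
\text{nonpositive off-diagonal entries and nonnegative row sums.}
\end{gathered}
\end{equation}
This is the matrix form of the complete maximum principle of potential theory \cite{DMS}. It holds on every horizon for $K(s)=e^{-\lambda s}$, and for long-memory schedules such as $K(s)=(1+s)^{-b}$, $b>0$. For the fixed maturity of \cite{CFMS,FZ}, it holds only if $T\le\tau$.

The two implications have different mechanisms. Under (M), optimal trajectories do not cross to first order. This lets us transfer a bound on the second derivative in the direction of the noise to the direction of the control. When (M) fails, we construct a deterministic shock which is tangent to the noise at one point, and we show that the noise cannot remove it. Blow-up under partial viscosity is known in other settings, see \cite{CGM}.

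Section \ref{sec:game} describes the game and condition (M). Section \ref{sec:mfg} proves the dichotomy for one bank and constructs equilibria. Section \ref{sec:master} treats the master equation, and Section \ref{sec:nash} the $N$-player game. Section \ref{sec:conclusion} concludes.

\section{A differential game with delay}\label{sec:game}

\subsection{The model}

Fix $T>0$ and $\sigma>0$. A \emph{schedule} is a nonincreasing function $K:[0,T]\to[0,1]$ such that $1-K(s)\le\ell s$ for some constant $\ell$. We normalize $K(T)=K(T-)$. The reserve of bank $i\in\{1,\dots,N\}$ is
\begin{equation}
X^i_t=\theta^i(t)+\int_0^tK(t-u)\alpha^i_u\,du+\sigma W^i_t ,
\end{equation}
where the $W^i$ are independent Brownian motions. The continuous curve $\theta^i$ accounts for the initial reserve and for earlier loans. The choice $K=1_{[0,\tau)}$ gives $dX^i_t=(\alpha^i_t-\alpha^i_{t-\tau})dt+\sigma dW^i_t$. Bank $i$ minimizes
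\[
J^i=\E\Big[\int_0^T\Big(\tfrac12(\alpha^i_t)^2+F(t,X^i_t,m^i_t)\Big)dt+G(X^i_T,m^i_T)\Big],
\qquad m^i_t=\frac1{N-1}\sum_{j\ne i}\delta_{X^j_t}.
\]

The flat derivative of a function $\Psi$ of a probability measure is defined, up to a constant, by
\[
\Psi(m')-\Psi(m)=\int_0^1\!\!\int\frac{\delta\Psi}{\delta m}\big(m+\lambda(m'-m),y\big)\,(m'-m)(dy)\,d\lambda .
\]
We call $(F,G)$ \emph{smooth} if $F$, $G$ and their flat derivatives of all orders are bounded and jointly continuous, together with all their derivatives in the space variables. We call $(F,G)$ \emph{monotone} if
\[
\int\big(F(t,x,m)-F(t,x,m')\big)(m-m')(dx)\ge0
\]
for all $t,m,m'$, and likewise for $G$. Adding a function of $(t,x)$ to $F$ does not affect monotonicity.

\subsection{The lifted state}

As in \cite{VZ}, we take as state a forward curve: the reserves that the bank expects at future dates if it stops trading. Let $\X=C([0,T])$ with the supremum norm, let $\one$ be the constant curve, and set $K_t(s)=K((s-t)^+)$. Starting from $\theta\in\X$ at time $t$,
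\begin{equation}\label{eq:lift}
\Theta_s=\theta+\int_t^sK_u\alpha_u\,du+\sigma(W_s-W_t)\one,\qquad X_s=\Theta_s(s).
\end{equation}
Since $\int_0^T|K_u(r)-K_u(r')|du\le|r-r'|$, the curve $\Theta_s$ belongs to $\X$. We write $(\cK\alpha)_s=\int_t^sK(s-u)\alpha_u\,du$.

For a fixed maturity, $\Theta_t(s)=X_t-\int_{t-\tau}^{(s-\tau)\wedge t}\alpha_u\,du$ for $s\ge t$. This is a bounded linear function of the state in $\R\times L^2([-\tau,0])$ used in \cite{FZ}.

The symbol $D$ denotes the Fr\'echet derivative on $\X$. First derivatives are measures, so they act on $K_t$ even if $K$ jumps. We shall refer to the following fact as \emph{interpolation}. Suppose that a function of $\theta$ depends uniformly continuously on a parameter, in the supremum norm, and that its derivatives up to order $k$ are uniformly Lipschitz in $\theta$. Then these derivatives are also uniformly continuous in the parameter, being uniform limits of difference quotients.

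\subsection{The complete maximum principle}

The functions $u\mapsto K(s-u)1_{u<s}$, $s\in S$, are linearly independent, as one sees by looking just below the largest date. Hence $\Gamma_S$ is positive definite and (M) makes sense.

Suppose that $K$ is Lipschitz, and take $t=0$. Then $(\cK\alpha)'=\alpha+K'*\alpha$. Thus $\cK$ is an isomorphism from $L^2(0,T)$ onto $\cH=\{Y\in H^1(0,T):Y(0)=0\}$, with a causal inverse. We give $\cH$ the norm $\|\cK\alpha\|_\cH=\|\alpha\|_{L^2}$. Then $\langle Y,\Gamma(\cdot,s)\rangle_\cH=Y(s)$, and orthogonal projection gives
\begin{equation}\label{eq:rkhs}
y^\top\Gamma_S^{-1}y=\min\{\|Y\|_\cH^2:Y|_S=y\},\qquad
\|Y\|_\cH^2=\sup_S\,(Y|_S)^\top\Gamma_S^{-1}(Y|_S).
\end{equation}

\begin{Lemma}\label{lem:M}
Assume \textup{(M)}.
\begin{enumerate}
\item[(i)] $K$ is Lipschitz and strictly positive on $[0,T]$.
\item[(ii)] $\|\,|Y|\,\|_\cH\le\|Y\|_\cH$ for all $Y\in\cH$.
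\item[(iii)] Let $w=\Gamma_S^{-1}\one\ge0$ and $\psi_S=\sum_{s\in S}w_s\Gamma(\cdot,s)$. Then $\psi_S=1$ on $S$, and
\[
\Gamma(r,s)/\Gamma(s,s)\le\psi_S(r)\le1\qquad\text{for } r\in(0,T],\ s\in S.
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
The sign of a cofactor for three dates gives
\begin{equation}\label{eq:tri}
\Gamma(r,u)\Gamma(s,s)\ge\Gamma(r,s)\Gamma(s,u).
\end{equation}
Divide by $r$ and let $r\downarrow0$. At continuity points $s,u$ of $K$ we obtain $K(u)\Gamma(s,s)\ge K(s)\Gamma(s,u)$. If $s<u\le2s$, then
\[
\Gamma(s,s)-\Gamma(s,u)\le\int_0^s\big(K(v)-K(v+u-s)\big)dv\le(u-s)(1-K(u))\le2\ell s(u-s).
\]
Since $\Gamma(s,s)/s$ is bounded below, $K(s)-K(u)\le CK(s)(u-s)$. Thus $K$ is Lipschitz and $-K'\le CK$, which proves (i).

Part (ii) follows from \eqref{eq:rkhs} and the sign of the off-diagonal entries.

For the lower bound in (iii), sum \eqref{eq:tri} over $u\in S$ with weights $w_u$. For the upper bound, let $r\notin S$ and $Q=\Gamma_{S\cup\{r\}}^{-1}$. Then $(Q\psi_S)_r=0$, so $Q_{rr}(1-\psi_S(r))=(Q\one)_r\ge0$.
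\end{proof}

\begin{Example}\label{ex}
If $K(s)=\int e^{-\lambda s}\pi(d\lambda)$, where $\pi$ is a probability measure on $[0,\infty)$ with finite mean, then (M) holds for every $T$. This is proved in Appendix \ref{app}, and it includes $K\equiv1$. By Lemma \ref{lem:M}(i), (M) fails whenever $K$ jumps or vanishes in $(0,T)$. In particular, a fixed maturity $\tau$ satisfies (M) exactly when $T\le\tau$.
\end{Example}

\section{The mean field game system}\label{sec:mfg}

Formally, the mean field game system is
\begin{gather*}
\partial_tV+\tfrac{\sigma^2}2D^2V(\one,\one)-\tfrac12(DV\,K_t)^2+F(t,\theta(t),m_t)=0,\qquad V(T,\theta)=G(\theta(T),m_T),\\
m_t=\mathrm{Law}(X_t),\qquad \alpha_t=-DV(t,\Theta_t)K_t .
\end{gather*}
We study it through the underlying control problem, first with $m$ frozen.

\subsection{The problem of one bank}

Let $\cC$ be the Banach space of pairs $c=(f,g)$ of functions $f(t,x)$ and $g(x)$ whose $x$-derivatives of orders $0,\dots,6$ are bounded and jointly continuous. Let $|c|_k$ be the supremum of the derivatives up to order $k$. Set
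\[
\Phi_t(X)=\int_t^Tf(s,X_s)ds+g(X_T),\qquad
J(t,\theta,\alpha)=\E\Big[\tfrac12\int_t^T\alpha_s^2ds+\Phi_t(X)\Big],
\]
and $V(t,\theta)=\inf_\alpha J(t,\theta,\alpha)$. We write $\Phi^c$ and $V^c$ when $c$ varies, and $\Phi',\Phi''$ for derivatives in the path. Controls are progressively measurable processes with $\|\alpha\|_2^2=\E\int_t^T\alpha_s^2ds<\infty$, on any filtered space on which $W$ is a Brownian motion. Conditional expectation at time $s$ is denoted by $\E_s$.

The following standard facts hold for every schedule.

\begin{Lemma}\label{lem:basic}
The value is unchanged if only the Brownian filtration is allowed, and an optimal control exists in the larger class. For every control, the process $V(s,\Theta_s)+\int_t^s(\frac12\alpha_u^2+f(u,X_u))du$ is a submartingale. For an optimal control it is a martingale, and
\begin{gather}
\alpha_s=-\E_s[\Phi_s'(X)K_s]\quad\text{for a.e. }s,\label{eq:foc}\\
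V(s,\Theta_s+h)-V(s,\Theta_s)\le\E_s[\Phi_s(X+h)-\Phi_s(X)]\quad\text{for all }s\text{ and }h\in\X.\label{eq:super}
\end{gather}
Moreover, $V$ is uniformly Lipschitz in $\theta$ and $\frac12$-H\"older in $t$, and
\begin{equation}\label{eq:conc}
V(t,\theta+h)+V(t,\theta-h)-2V(t,\theta)\le|c|_2\Big(\int_0^Th^2ds+h(T)^2\Big).
\end{equation}
\end{Lemma}

\begin{proof}
First define $V$ with the Brownian filtration. The Lipschitz bound and \eqref{eq:conc} hold for $J$ uniformly in $\alpha$, and hence for $V$. Pasting nearly optimal controls over a countable partition of $\X$ gives the dynamic programming inequality for a control that is constant on an interval. By independence of increments, the submartingale property follows for piecewise constant controls in any filtration. It extends to all controls by density. In particular the two values agree.

Along a minimizing sequence, the laws of $(\int_t^\cdot\alpha_udu,W)$ are tight. In a limit, $W$ is a Brownian motion in the joint filtration. The state is a continuous function of this pair, because $K$ has bounded variation, and the energy is lower semicontinuous. Thus the limit is optimal.

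Equation \eqref{eq:foc} is the first order condition. It bounds optimal controls by $\int\sup_x|f_x|ds+\sup|g'|$, and the martingale property then gives the H\"older bound. For \eqref{eq:super}, use the same control from $\theta+h$ and compare the submartingale with the martingale.
\end{proof}

By \eqref{eq:super}, wherever $V(s,\cdot)$ has a two-sided derivative in the direction $h$ at $\Theta_s$, we have
\begin{equation}\label{eq:env}
\partial_hV(s,\Theta_s)=\E_s[\Phi'_s(X)h].
\end{equation}

\subsection{Smoothness under the maximum principle}

Let $L^\infty$ be the space of bounded processes that are progressively measurable for the Brownian filtration.

\begin{Theorem}\label{thm:smooth}
Assume \textup{(M)} and let $c\in\cC$. There are $M,\gamma>0$, depending only on $K,\sigma,T$ and a bound for $|c|_2$, with the following properties. The function $V(t,\cdot)$ is $C^3$, and $|D^2V(h,h)|\le M\|h\|^2$. The optimal control $\alpha^{t,\theta,c}$ is unique, it is given by the feedback $\hat\alpha(s,\cdot)=-DV(s,\cdot)K_s$, and
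\begin{equation}\label{eq:growth}
J(t,\theta,\alpha)-V(t,\theta)\ge\gamma\|\alpha-\alpha^{t,\theta,c}\|_2^2\qquad\text{for every }\alpha.
\end{equation}
The map $(\theta,c)\mapsto\alpha^{t,\theta,c}$ is $C^3$ from $\X\times\cC$ to $L^\infty$. Its derivatives are bounded uniformly in $(t,\theta)$, for $c$ in bounded sets.
\end{Theorem}

\begin{proof}
In Steps 1--5 we assume that, for some $t_0$ and $M_0$,
\begin{equation}\label{eq:ind}
|V(t,\theta+h)+V(t,\theta-h)-2V(t,\theta)|\le M_0\|h\|^2\qquad\text{for all }t\ge t_0,\ \theta,h\in\X .
\end{equation}
We take $t\ge t_0$ and prove a bound that does not involve $M_0$. Constants $C$ depend only on $K,\sigma,T,|c|_2$. Constants $C'$ and error terms may also depend on $M_0$ and $|c|_6$.

\medskip
\emph{Step 1: quadratic growth.}
By \eqref{eq:ind}, $V(t,\cdot)$ is differentiable with a Lipschitz derivative; to see this, mollify on finite dimensional subspaces. By interpolation and Lemma \ref{lem:M}(i), the bounded feedback $\hat\alpha$ is Lipschitz in $\theta$ and uniformly continuous in time. By \eqref{eq:foc} and \eqref{eq:env}, every optimal control follows this feedback. It is therefore unique and adapted to $W$. By Gronwall's lemma it is Lipschitz in $\theta$, with values in $L^\infty$.

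We claim that, for every control,
\begin{equation}\label{eq:ver}
J(t,\theta,\alpha)=V(t,\theta)+\tfrac12\E\int_t^T|\alpha_s-\hat\alpha(s,\Theta_s)|^2ds .
\end{equation}
By density we may take $\alpha$ bounded. On $[s,s+\delta]$, compare $\Theta$ with the optimal flow $\Theta^*$ started from $\Theta_s$ with the same noise. Put $\bar\alpha=\hat\alpha(s,\Theta_s)$. In mean, and uniformly in $s$, the optimal control is $\bar\alpha+o(1)$ and
\[
V(s+\delta,\Theta_{s+\delta})-V(s+\delta,\Theta^*_{s+\delta})=-\bar\alpha\int_s^{s+\delta}(\alpha_u-\bar\alpha)du+o(\delta).
\]
The process in Lemma \ref{lem:basic} is a martingale along $\Theta^*$. Its expected increment along $\Theta$ is therefore $\frac12\E\int_s^{s+\delta}(\alpha_u-\bar\alpha)^2du+o(\delta)$. Summing over a partition proves \eqref{eq:ver}.

Finally,
\[
|\alpha_s-\alpha^{t,\theta,c}_s|\le|\alpha_s-\hat\alpha(s,\Theta_s)|+2M_0\int_t^s|\alpha_u-\alpha_u^{t,\theta,c}|du .
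\]
Gronwall's lemma gives \eqref{eq:growth}, with $\gamma$ depending only on $M_0$ and $T$.

\medskip
\emph{Step 2: differentiability.}
The map $(\alpha,\theta,c)\mapsto(\alpha_s+\E_s[\Phi'_s(X)K_s])_s$ is $C^4$ from $L^\infty\times\X\times\cC$ to $L^\infty$. Let $H$ be its derivative in $\alpha$ at the optimum. It extends to a symmetric operator on square integrable controls, and \eqref{eq:growth} gives
\begin{equation}\label{eq:coer}
\langle H\beta,\beta\rangle=\|\beta\|_2^2+\E\,\Phi_t''(X)(\cK\beta,\cK\beta)\ge2\gamma\|\beta\|_2^2 .
\end{equation}
So $H$ is invertible on that space. Suppose that $H\beta=b\in L^\infty$. Test this equation against $1_A1_{[s,T]}\beta$, where $A$ is an event known at time $s$, and use \eqref{eq:coer}. This gives
\[
\Big(\E_s\int_s^T\beta_u^2du\Big)^{1/2}\le C'\Big(\|b\|_\infty+\int_t^s|\beta_u|du\Big).
\]
The equation then bounds $|\beta_s|$ by an expression of the same form, so $\|\beta\|_\infty\le C'\|b\|_\infty$. By the implicit function theorem, $\theta\mapsto\alpha^{t,\theta,c}$ is $C^3$ with uniformly bounded derivatives, and so is $V(t,\cdot)$. By interpolation, $D^2V$ is uniformly continuous in time.

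Let $\beta^h=D_\theta\alpha^{t,\theta,c}h$ and $\xi^h=h+\cK\beta^h$. Differentiating \eqref{eq:foc} and \eqref{eq:env} gives, for every control $\eta$ and every $h'\in\X$,
\begin{equation}\label{eq:lin}
\E\Big[\int_t^T\beta^h_s\eta_sds+\Phi_t''(X)(\xi^h,\cK\eta)\Big]=0,\qquad
D^2V(t,\theta)(h,h')=\E\,\Phi_t''(X)(\xi^h,h').
\end{equation}
Next apply \eqref{eq:ver} at $\theta+\varepsilon h$ with the control $\alpha^{t,\theta,c}$. The terms of order $\varepsilon^2$ give
\begin{equation}\label{eq:ric}
D^2V(t,\theta)(h,h)=\E\,\Phi_t''(X)(h,h)-\E\int_t^T\big(D^2V(s,\Theta_s)(h,K_s)\big)^2ds .
\end{equation}

\medskip
\emph{Step 3: the direction of the noise.}
Let $\alpha_s=\hat\alpha(s,\Theta_s)$ along the optimal flow, and let $\Delta$ denote increments on a grid of mesh $\delta$. Since $K$ is Lipschitz, \eqref{eq:env} gives $|\alpha_s|\le C$ and $|\E_s\Delta\alpha|\le C\delta$. Hence
\[
\sum\E(\Delta\alpha)^2=\E\alpha_T^2-\alpha_t^2-2\sum\E[\alpha_s\,\E_s\Delta\alpha]\le C .
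\]
On the other hand, Taylor's formula gives
\[
\E_s[\Delta\alpha\,\Delta W]=\sigma\delta\,D\hat\alpha(s+\delta,\Theta_s)\one+O(\delta^{3/2}),
\]
and $\E_s(\Delta\alpha)^2\ge\delta^{-1}(\E_s[\Delta\alpha\,\Delta W])^2$. Letting $\delta\to0$, we find
\[
\sigma^2\,\E\int_t^T\big(D^2V(s,\Theta_s)(\one,K_s)\big)^2ds\le C .
\]
By \eqref{eq:ric},
\begin{equation}\label{eq:noise}
D^2V(t,\theta)(\one,\one)\ge-C .
\end{equation}

\medskip
\emph{Step 4: from the noise to the control.}
The key estimate is
\begin{equation}\label{eq:key}
D^2V(t,\theta)(K_t,K_t)\ge D^2V(t,\theta)(\one,\one)-C .
\end{equation}
Since (M) is inherited by shorter horizons, we may shift time so that $t=0$. Let $\delta=T/n$ and $S=\{\delta,2\delta,\dots,T\}$. Put
\[
h=\frac{\Gamma(\cdot,\delta)}{\Gamma(\delta,\delta)},\qquad
\psi=\psi_S=\sum_{j=1}^nw_j\Gamma(\cdot,j\delta),\qquad \xi=\xi^h .
\]
As $\delta\to0$, we have $h\to K$ and $\psi\to\one$ boundedly and pointwise on $(0,T]$. The second convergence follows from Lemma \ref{lem:M}(iii).

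By \eqref{eq:lin} and \eqref{eq:coer}, $\xi$ is the unique minimizer of
\[
Y\longmapsto\E\Big[\|Y\|_\cH^2+\Phi_0''(X)(Y,Y)-\frac{2Y(\delta)}{\Gamma(\delta,\delta)}\Big]
\]
over adapted processes with paths in $\cH$. Replacing $Y$ by $|Y|$ leaves the middle term unchanged. It does not increase the other two, by Lemma \ref{lem:M}(ii). Hence $\xi\ge0$. This is the Beurling--Deny argument \cite{FOT}, and it needs no sign on $f_{xx}$ or $g''$.

Write
\[
\psi-h=\sum_{j\ge2}w_j\Gamma(\cdot,j\delta)-\mu\,\Gamma(\cdot,\delta),\qquad \mu=\Gamma(\delta,\delta)^{-1}-w_1 .
\]
This function vanishes at $\delta$, so it is orthogonal to $h$. By \eqref{eq:lin} and the signs of $w$ and $\xi$,
\begin{equation}\label{eq:cross}
D^2V(h,\psi-h)=-\E\langle\xi-h,\psi-h\rangle_\cH=-\E\langle\xi,\psi-h\rangle_\cH\le\mu\,\E\xi(\delta).
\end{equation}
Here $|\xi(\delta)-1|\le C'\delta$.

To bound $\mu$, note that $\psi(\delta)=1$ gives
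\[
x:=\mu\Gamma(\delta,\delta)=\sum_{j\ge2}w_j\Gamma(\delta,j\delta)\in[0,1].
\]
Since $K$ is nonincreasing, $\Gamma(2\delta,\delta)\ge K(2\delta)\Gamma(\delta,\delta)$ and $\Gamma(2\delta,j\delta)\ge2K(2\delta)\Gamma(\delta,j\delta)$ for $j\ge2$. Therefore
\[
1=\psi(2\delta)\ge K(2\delta)\big((1-x)+2x\big).
\]
As $\Gamma(\delta,\delta)\sim\delta$, we obtain $\limsup_{\delta\to0}\mu\le2\ell$.

By \eqref{eq:cross} and \eqref{eq:conc},
\[
D^2V(\psi,\psi)\le D^2V(h,h)+4\ell+C+o(1).
\]
By \eqref{eq:lin} and symmetry, $D^2V$ is continuous under bounded pointwise convergence of its two arguments on $(0,T]$. Letting $\delta\to0$ proves \eqref{eq:key}.

\medskip
\emph{Step 5: all directions.}
By \eqref{eq:conc}, the bilinear form
\[
B_{s,\theta}(h,h')=|c|_2\Big(\int_0^Thh'\,dr+h(T)h'(T)\Big)-D^2V(s,\theta)(h,h')
\]
is nonnegative. By \eqref{eq:noise} and \eqref{eq:key}, $B_{s,\theta}(K_s,K_s)\le C$. The Cauchy--Schwarz inequality then gives
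\[
\big(D^2V(s,\theta)(h,K_s)\big)^2\le C\big(\|h\|^2+B_{s,\theta}(h,h)\big).
\]
Let $\bar B(s)$ be the supremum of $B_{s,\theta}(h,h)$ over $\theta$ and $\|h\|\le1$. By \eqref{eq:ric}, $\bar B(t)\le C+C\int_t^T\bar B(s)ds$. Thus \eqref{eq:ind} holds with a constant $M\ge|c|_2$ that depends only on $K,\sigma,T,|c|_2$.

\medskip
\emph{Step 6: continuation.}
Suppose that \eqref{eq:ind} holds on $[t_0,T]$ with the constant $M$. This is true for $t_0=T$. For $t\in[t_0-\delta,t_0]$, $V(t,\theta)$ is the infimum over Brownian controls of
\[
\E\Big[\int_t^{t_0}\big(\tfrac12\alpha_s^2+f(s,X_s)\big)ds+V(t_0,\Theta_{t_0})\Big].
\]
The second difference of this expression in $(\theta,\alpha)$, in the direction $(h,\beta)$, is at least
\[
\|\beta\|_2^2-C(\|h\|^2+\delta\|\beta\|_2^2).
\]
Choose $\delta=1/C$. Using at $\theta$ the average of nearly optimal controls for $\theta\pm h$, we obtain \eqref{eq:ind} on $[t_0-\delta,T]$ with some $M_0$. Steps 1--5 restore the constant $M$. Finitely many repetitions reach time $0$.

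It remains to vary $c$. Adding \eqref{eq:growth} for $c$ and for $c'$ gives
\[
\|\alpha^{t,\theta,c}-\alpha^{t,\theta,c'}\|_2\le C|c-c'|_1
\]
on bounded sets of costs. By \eqref{eq:env}, the feedback is then uniformly Lipschitz in $c$. By Gronwall's lemma, so is the optimal control in $L^\infty$. The implicit function theorem of Step 2 now applies jointly in $(\theta,c)$.
\end{proof}

\subsection{Shocks when the maximum principle fails}

\begin{Theorem}\label{thm:shock}
Assume that \textup{(M)} fails, and let $\sigma,\Lambda>0$. There is $f_0\in C_b^\infty([0,T]\times\R)$ with the following property. For every $(\tilde f,\tilde g)\in\cC$ with $|\tilde f_x|,|\tilde g'|\le\Lambda$, the value function for the cost $(f_0+\tilde f,\tilde g)$ has no two-sided derivative at some $(t,\theta)$ in some direction $h$.

The curve $\theta$ is a constant plus the effect of a bounded past control, and $h$ is the effect of a bounded change in the past control.
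\end{Theorem}

For a fixed maturity, the last sentence means that $V$ is also nondifferentiable in the state variable of \cite{FZ}.

We first extract from the failure of (M) a linear-quadratic problem whose response overshoots. Let $S\subset(0,T]$ be finite, and let $q$ be a nonnegative diagonal matrix indexed by $S$. Define
\begin{gather*}
k_t=\big(K(s-t)1_{s>t}\big)_{s\in S},\qquad \Gamma^t=\int_t^Tk_uk_u^\top du,\qquad P_t=(I+\Gamma^tq)^{-1},\\
e_t=P_t\one,\qquad \kappa_t=P_tk_t,\qquad \Sigma_t=P_t\Gamma^t .
\end{gather*}
Under the penalty $\frac12\sum q_sX_s^2$, the vectors $e_t$ and $\kappa_t$ are the responses of the optimal reserve to a unit of noise and to a unit loan at time $t$. Differentiation gives
\begin{equation}\label{eq:flow}
\dot e_t=(k_t^\top q\,e_t)\,\kappa_t\quad\text{a.e.},\qquad \Sigma_t=\int_t^T\kappa_u\kappa_u^\top du .
\end{equation}
Adding to $S$ a date with $q_s=0$ does not change the existing entries of $e,\kappa,\Sigma$. We call $t\in(0,T)$ \emph{regular} if $k$ is continuous at $t$. All but countably many times are regular.

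\begin{Lemma}\label{lem:over}
If \textup{(M)} fails, there are $S$, $q$, a date $s\in S$ and a regular time $t<s$ such that $\kappa_t(s)\ne0$ and $e_t(s)\kappa_t(s)\le0$.
\end{Lemma}

\begin{proof}
Suppose that there are none. We first show that $e_t(s)>0$ for all $S,q,s$ and all $t>0$. Note that $e_t(s)=1$ for $t\ge s$. If the claim is false, choose $(S,q,s)$ such that $e_t(s)$ vanishes for some $t>0$ and $q$ has as few nonzero entries as possible. Let $t_*<s$ be the largest zero, and choose $j$ with $q_j>0$.

By Cramer's rule, $e_t(s)\det(I+\Gamma^tq)$ is affine in $q_j$, and the determinant is positive. By minimality, this affine function does not vanish at $q_j=0$ when $t=t_*$. Its slope is therefore nonzero. So for $t$ near $t_*$, a change of $q_j$ of size at most $C|e_t(s)|$ makes $e_t(s)$ vanish.

If $t$ is regular, our supposition forces $\kappa_t(s)$ to vanish after the same change. Hence $|\kappa_t(s)|\le C|e_t(s)|$ for almost every $t$ near $t_*$. By \eqref{eq:flow} and Gronwall's lemma, $e_t(s)=0$ near $t_*$. This contradicts the choice of $t_*$.

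Thus $e_t>0$, and the supposition gives $\kappa_t\ge0$ for almost every $t$. It follows that $e_0\ge0$ and $\Sigma_0\ge0$ entrywise. Take $q=\lambda I$ and $Q=\Gamma_S^{-1}$. As $\lambda\to\infty$,
\[
\Sigma_0=\lambda^{-1}I-\lambda^{-2}Q+O(\lambda^{-3}),\qquad e_0=\lambda^{-1}Q\one+O(\lambda^{-2}).
\]
This gives (M), a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:shock}]
\emph{Step 1: two dates.}
Apply Lemma \ref{lem:over}. Call its time $t_0$ and its date $s_2$, and discard the dates before $t_0$. Add a date $s_1>t_0$, below all the others, with $q_{s_1}=0$ and such that $t_0$ remains regular.

As $s_1\downarrow t_0$, we have $e_{t_0}(s_1)\to1$, and $\kappa_u(s_1)\to1$ uniformly for $u\in[t_0,s_1)$. Also $\kappa_u(s_1)=0$ for $u\ge s_1$. Let $e,\kappa,\Sigma$ be the restrictions of $e_{t_0},\kappa_{t_0},\Sigma_{t_0}$ to $\{s_1,s_2\}$. Then $\Sigma$ is positive definite. By \eqref{eq:flow}, we can fix $s_1$ so that
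\[
e_1>0,\qquad \kappa_1>0,\qquad \Sigma_{12}\kappa_2>0,\qquad e_2\kappa_2\le0 .
\]

Put $p=(-e_2,e_1)$ and $v=\Sigma p$. Then $v_2>0$, while $v_1$ and $p\cdot\kappa$ are nonzero and have the sign of $\kappa_2$. After changing the sign of both $p$ and $v$ if necessary,
\[
p\cdot e=0,\qquad a:=p\cdot\kappa>0,\qquad \Sigma_{12}v_1v_2>0 .
\]
The matrix $A=\Sigma^{-1}-\mathrm{diag}(p_1/v_1,p_2/v_2)$ satisfies $Av=0$, and hence
\begin{equation}\label{eq:A}
y^\top Ay=\frac{\Sigma_{12}v_1v_2}{\det\Sigma}\Big(\frac{y_1}{v_1}-\frac{y_2}{v_2}\Big)^2 .
\end{equation}

\medskip
\emph{Step 2: a deterministic shock tangent to the noise.}
Let $\omega(y)=2-\tanh y$ and
\[
g_i(y)=-\frac{p_i}{2v_i}y^2+(y^2-v_i^2)^2\,\omega(y/v_i),\qquad i=1,2 .
\]
Let $\varphi_s(y)=\frac12q_sy^2$, with $g_i(y)$ added when $s=s_i$. Consider the problem without noise and with state cost $\sum_{s\in S}\varphi_s(X_s)$. For $t<s_1$ and $z=\theta|_S$, its value is
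\begin{align*}
V^0(t,z)&=\min_{y\in\R^S}\Big\{\tfrac12(y-z)^\top(\Gamma^t)^{-1}(y-z)+\sum_s\varphi_s(y_s)\Big\}\\
&=\tfrac12z^\top qP_tz+\min_{y\in\R^2}\Big\{\tfrac12(y-\zeta)^\top\bar\Sigma_t^{-1}(y-\zeta)+g_1(y_1)+g_2(y_2)\Big\}.
\end{align*}
Here $\zeta$ and $\bar\Sigma_t$ are the restrictions of $P_tz$ and $\Sigma_t$ to $\{s_1,s_2\}$. The second line follows by completing the square.

By \eqref{eq:A}, at $(t,z)=(t_0,0)$ the last minimum is attained exactly at $\pm v$. The Hessians there are
\[
H^\pm=A+8\,\omega(\pm1)\,\mathrm{diag}(v_1^2,v_2^2),\qquad 0<H^+<H^- .
\]
So $V^0=\min(V^+,V^-)$ near $(t_0,0)$, where $V^\pm$ are smooth functions of $(\Gamma^t,z)$. Put $\Delta=V^+-V^-$ and $a^\pm=-D_zV^\pm\cdot k_t$. The envelope theorem gives $\partial_tV^\pm=\frac12(a^\pm)^2$ for almost every $t$. At $(t_0,0)$ it also gives
\begin{gather*}
a^\pm=\pm a,\qquad \Delta=0,\qquad D_z\Delta\cdot\one=-2p\cdot e=0,\\
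D_z^2\Delta(\one,\one)=-(\Sigma^{-1}e)^\top\big((H^+)^{-1}-(H^-)^{-1}\big)\Sigma^{-1}e<0 .
\end{gather*}

We make two modifications. Each $\varphi_s$ is zero or tends to $+\infty$. We truncate it smoothly at a high level, so that it is constant outside a compact set and $V^0$ is unchanged near $(t_0,0)$.

Next, fix a smooth, compactly supported $\chi:\R\to[0,1]$, equal to $1$ near $v_1$ and to $0$ near $-v_1$. Put $L=1+a+\sup|\chi'|+\sum_s\sup|\varphi_s'|$, and add $\varepsilon\chi$ to $\varphi_{s_1}$. For all small $\varepsilon\in(0,1)$,
\begin{equation}\label{eq:min}
V^0=\min(V^++\varepsilon,V^-)
\end{equation}
on a neighborhood of $(t_0,0)$ that does not depend on $\varepsilon$.

\medskip
\emph{Step 3: a set of histories.}
For $\rho\in(0,t_0)$, let $h=\rho^{-1}\int_{t_0-\rho}^{t_0}K_u\,du\in\X$. Since $t_0$ is regular, we can fix $\rho<s_1-t_0$ and $b>0$ so that the following hold for $t\in[t_0,t_0+\rho]$ and $|z|_\infty\le3\rho$:
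\begin{enumerate}
\item[(a)] \eqref{eq:min} holds, and both $a^\pm$ and $-D_zV^\pm\cdot h|_S$ are within $a/16$ of $\pm a$;
\item[(b)] $\Delta(t_0,x\one)\le-bx^2$ for $|x|\le\rho$;
\item[(c)] $|h(r)-K_t(r)|\le a/(16L)$ whenever $\mathrm{dist}(r,S)\le\rho$.
\end{enumerate}
Put $t_1=t_0+\rho/L$, and fix a small $\varepsilon<\min\{b\rho^2/4,\ a^2(t_1-t_0)/8\}$.

Let $\cZ$ be the set of triples $(t,x,\alpha)$ with $t\in[t_0,t_1]$, $|x|\le\rho$, and $\alpha:[t_0,t_1]\to[-L,L]$ measurable. It is compact when $\alpha$ carries the weak topology. The associated state
\[
\theta=x\one+\int_{t_0}^tK_u\alpha_u\,du
\]
depends continuously on the triple. Let $\cZ_+$ be the closed subset where $\alpha\ge a/4$ almost everywhere on $[t_0,t]$. Let $\cZ_{\rm out}$ be the part of $\cZ_+$ where $t=t_1$ or $|x|\ge\rho/2$.

Along a history in $\cZ_+$, with $x$ fixed, (a) gives
\[
\frac d{dt}\Delta=(a^+-a^-)\Big(\frac{a^++a^-}2-\alpha_t\Big)\le-\frac{a^2}8 .
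\]
Together with (b), this shows that $\Delta+\varepsilon<0$ on $\cZ_{\rm out}$. At $(t_0,0)$ we have $\Delta+\varepsilon>0$. Thus $V^0$ is smooth in $z$ near these states, and
\begin{equation}\label{eq:bdry}
-\partial_hV^0\ge\tfrac{15}{16}a\quad\text{on }\cZ_{\rm out},\qquad -\partial_hV^0(t_0,0)<0 .
\end{equation}

\medskip
\emph{Step 4: the noise does not remove the shock.}
Let $j_n$ be a smooth probability density supported in $(0,1/n)$, and put
\[
f_n(r,y)=\sum_{s\in S}j_n(s-r)\varphi_s(y).
\]
Let $\tilde c_n\in\cC$ be any sequence whose first $x$-derivatives tend uniformly to zero. Subtracting functions of time, we may assume that $\tilde c_n$ vanishes at $x=0$. Let $V_n$ be the value for the volatility $\sigma/n$ and the cost $(f_n,0)+\tilde c_n$.

We claim that, for all large $n$, the derivative $\partial_hV_n$ fails to exist at some state of $\cZ$. Suppose instead that $u_n=-\partial_hV_n$ exists on $\cZ$ along a subsequence. By \eqref{eq:conc} and the continuity of $V_n$, the function $u_n$ is then continuous on $\cZ$.

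For large $n$, the optimal controls of $V_n$ and of $V^0$ are bounded by $L$. For such controls the two costs differ by $o(1)$, uniformly on compact subsets of $[t_0,t_1]\times\X$. Hence $V_n\to V^0$ uniformly on these sets. Moreover, \eqref{eq:super} and \eqref{eq:env} give, on $\cZ$,
\[
V_n(t,\theta+\lambda h)-V_n(t,\theta)\le-\lambda u_n+C\lambda^2+o(1)|\lambda|,
\]
with $C$ independent of $n$. Use both signs of $\lambda$, let $n\to\infty$, and then let $\lambda\to0$. By \eqref{eq:bdry}, for large $n$,
\[
u_n\ge\tfrac78a\quad\text{on }\cZ_{\rm out},\qquad u_n(t_0,0)<0 .
\]

The set $\cZ_+\cap\{u_n\le a/2\}$ is therefore nonempty, compact and disjoint from $\cZ_{\rm out}$. Choose a point $(\bar t,\bar x,\bar\alpha)$ of it with $\bar t$ maximal. Then $\bar t<t_1$, $|\bar x|<\rho/2$, and
\begin{equation}\label{eq:later}
u_n>a/2\quad\text{at all points of }\cZ_+\text{ with }t>\bar t .
\end{equation}
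Extending $\bar\alpha$ by the value $a/4$ and using continuity, we see that $u_n=a/2$ at the chosen point.

Start an optimal control $\alpha$ from this state. Let $\varsigma$ be the first time at which $|\bar x+\frac\sigma n(W_s-W_{\bar t})|=\rho$, capped at $t_1$. Up to $\varsigma$, the concatenated history lies in $\cZ$. By \eqref{eq:foc}, \eqref{eq:env} and (c), for large $n$,
\[
|\alpha_s-u_n(s,\Theta_s)|\le a/8\qquad\text{for a.e. }s\in[\bar t,\varsigma].
\]
The continuous process $u_n(s,\Theta_s)$ starts at $a/2$. Until it reaches $3a/8$, we have $\alpha_s\ge a/4$, so the history stays in $\cZ_+$. By \eqref{eq:later}, it cannot reach $3a/8$. The history therefore stays in $\cZ_+$ up to $\varsigma$.

The event $\{\varsigma=t_1\}$ has probability $1-o(1)$, and on it $-\E_{t_1}[\Phi'_{t_1}(X)h]\ge7a/8$. This conditional expectation is always bounded by $L$. Since $f_n$ vanishes on $[t_0,t_1]$ for large $n$,
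\[
\frac a2=-\E[\Phi'_{\bar t}(X)h]=-\E[\Phi'_{t_1}(X)h]+o(1)\ge\frac{7a}8-o(1).
\]
This contradiction proves the claim.

\medskip
\emph{Step 5: scaling.}
Take $f_0(r,y)=n^2f_n(r,y/n)$, and let $V$ be the value in the statement. Dividing states and controls by $n$ gives $V(t,n\theta)=n^2V_n(t,\theta)$, with a perturbation whose first $x$-derivatives are at most $\Lambda/n$. The sequence $\tilde c_n$ in Step 4 was arbitrary, so one large $n$ works for all $(\tilde f,\tilde g)$.
\end{proof}

\subsection{Equilibria}

For a continuous flow $m=(m_s)_{s\in[t,T]}$, let $\FF(m)\in\cC$ be the cost $(F(s,x,m_s),G(x,m_T))$, on the time interval $[t,T]$. Let $d_1$ be the Wasserstein distance on $\cP_1(\X)$.

Assume (M). Given $\nu\in\cP_1(\X)$, let $\vartheta$ have law $\nu$ and be independent of $W$. Write $X^{\vartheta,c}$ for the optimal reserve from $(t,\vartheta)$. An \emph{equilibrium} from $(t,\nu)$ is a flow such that $m_s=\mathrm{Law}(X_s^{\vartheta,\FF(m)})$ for all $s$.

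\begin{Proposition}\label{prop:eq}
Assume \textup{(M)}, and let $(F,G)$ be smooth and monotone. For every $(t,\nu)$ there is a unique equilibrium $m$. Its cost $c(t,\nu)=\FF(m)$ satisfies $|c(t,\nu)-c(t,\nu')|_6\le Cd_1(\nu,\nu')$.
\end{Proposition}

\begin{proof}
The costs $\FF(m)$ form a bounded subset of $\cC$, so all their optimal controls are bounded by some $L$. Consider the laws on $C([t,T])$ of $\vartheta+\sigma(W-W_t)+Y$, where $Y$ is $2L$-Lipschitz, $Y_t=0$, and $Y$ is arbitrarily coupled with $(\vartheta,W)$. These laws form a convex, weakly compact set. The best response maps this set into itself, and it is continuous by Theorem \ref{thm:smooth}. Schauder's theorem gives an equilibrium.

For stability we combine the argument of Lasry and Lions \cite{LL} with \eqref{eq:growth}. Let $c,c'$ be equilibrium costs for $\nu,\nu'$, and let $(\vartheta,\vartheta')$ be an optimal coupling. Put $\Psi=\Phi_t^{c-c'}$ and $r=\|\alpha^{t,\vartheta,c}-\alpha^{t,\vartheta,c'}\|_2$. Then
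\[
2\gamma r^2\le\E[\Psi(X^{\vartheta,c'})-\Psi(X^{\vartheta,c})]
\le\E[\Psi(X^{\vartheta,c'})-\Psi(X^{\vartheta',c'})]\le C|c-c'|_1\,d_1(\nu,\nu').
\]
The three inequalities use \eqref{eq:growth}, monotonicity, and the pathwise Lipschitz dependence on the initial curve. Smoothness gives $|c-c'|_6\le C(r+d_1(\nu,\nu'))$. Hence $r\le Cd_1(\nu,\nu')$, which proves the estimate and uniqueness.
\end{proof}

\section{The master equation}\label{sec:master}

\subsection{Derivatives and classical solutions}

For $U(t,\theta,\nu)$ defined on $[0,T]\times\X\times\cP_1(\X)$, let $D'$ denote the derivative of $\dU(t,\theta,\nu,\theta')$ in $\theta'$. Let $\nu[t]$ be the image of $\nu$ under $\theta\mapsto\theta(t)$. In our variables, the master equation reads
\begin{multline}\label{eq:master}
\partial_tU+\frac{\sigma^2}2D^2U(\one,\one)-\frac12(DU\,K_t)^2+F(t,\theta(t),\nu[t])\\
+\int_\X\Big[\frac{\sigma^2}2D'^2\dU(\one,\one)-\big(DU(t,\theta',\nu)K_t\big)\Big(D'\dU\,K_t\Big)\Big]\nu(d\theta')=0,
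\end{multline}
with $U(T,\theta,\nu)=G(\theta(T),\nu[T])$.

\begin{Definition}
A function $U$ is a \emph{classical solution} if
\begin{enumerate}
\item[(i)] $U$, $DU$, $D^2U$, $\dU$, $D'\dU$ and $D'^2\dU$ are bounded and jointly continuous;
\item[(ii)] $DU$ is uniformly Lipschitz in $\nu$ for $d_1$;
\item[(iii)] the terminal condition holds, and \eqref{eq:master} holds after integration in time.
\end{enumerate}
\end{Definition}

The integration in time allows for jumps of $K$. If $K$ is continuous, the equation holds pointwise.

\begin{Lemma}\label{lem:ver}
Let $K$ be any schedule, let $(F,G)$ be smooth, and let $U$ be a classical solution. From each $(t,\nu)$, the feedback $-DU(s,\cdot,\nu_s)K_s$ with $\nu_s=\mathrm{Law}(\Theta_s)$ defines a flow. With $m_s=\nu_s[s]$, this feedback is optimal for $\FF(m)$, and $U(s,\cdot,\nu_s)=V^{\FF(m)}(s,\cdot)$.
\end{Lemma}

\begin{proof}
The feedback is bounded and Lipschitz in $(\theta,\nu)$, so Picard iteration gives the flow.

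Now let $\Theta$ be driven by an arbitrary control from $(s,\theta)$. On a partition, split each increment of $U(u,\Theta_u,\nu_u)$ into increments in time, in the state and in the measure. Use \eqref{eq:master} for the first, It\^o's formula for $U$ for the second, and It\^o's formula for $\dU$ for the third. By dominated convergence, the integral term of \eqref{eq:master} cancels as the mesh tends to zero. We obtain
\[
J(s,\theta,\alpha)=U(s,\theta,\nu_s)+\tfrac12\E\int_s^T\big|\alpha_u+DU(u,\Theta_u,\nu_u)K_u\big|^2du .
\]
Both assertions follow.
\end{proof}

\subsection{The criterion}

\begin{Theorem}\label{thm:main}
Let $K$ be a schedule on $[0,T]$, and let $\sigma>0$. The following are equivalent.
\begin{enumerate}
\item[(a)] Condition \textup{(M)} holds.
\item[(b)] For all smooth monotone $(F,G)$, the master equation has a classical solution.
\item[(c)] For all $c\in\cC$ and all $t$, the value function $V^c(t,\cdot)$ is differentiable.
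\end{enumerate}
In this case the solution in \textup{(b)} is unique.

If \textup{(M)} fails, then for every $\Lambda>0$ there is $f_0\in C_b^\infty([0,T]\times\R)$ such that the master equation with costs $(f_0+F,G)$ has no classical solution, for any smooth $(F,G)$ with $|\partial_xF|,|\partial_xG|\le\Lambda$.
\end{Theorem}

\begin{proof}
Theorems \ref{thm:smooth} and \ref{thm:shock} show that (a) and (c) are equivalent.

Suppose that (M) fails, and take $f_0$ from Theorem \ref{thm:shock}. If a classical solution existed, Lemma \ref{lem:ver} with $t=0$ would give a flow $m$ such that the value for $(f_0,0)+\FF(m)$ is differentiable. This contradicts Theorem \ref{thm:shock} and proves the last assertion. Taking $F=G=0$ shows that (b) implies (a).

Now assume (M), and let $(F,G)$ be smooth and monotone. By Lemma \ref{lem:ver} and Proposition \ref{prop:eq}, the only possible solution is
\[
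U(t,\theta,\nu)=V^{c(t,\nu)}(t,\theta).
\]
We show that it is a solution by linearizing the equilibrium, following the general strategy of \cite{CDLL,CCD}.

\medskip
\emph{Step 1: continuity.}
By Theorem \ref{thm:smooth} and Proposition \ref{prop:eq}, $U$ has three bounded derivatives in $\theta$, and $U$ and $DU$ are Lipschitz in $\nu$.

Let $\nu_s$ be the law of $\Theta_s$ in the equilibrium from $(t,\nu)$. By uniqueness, $c(s,\nu_s)$ is the restriction of $c(t,\nu)$ to $[s,T]$. So along the optimal trajectory from $(t,\theta)$,
\begin{equation}\label{eq:dpp}
U(t,\theta,\nu)=\E\Big[\int_t^s\Big(\tfrac12\alpha_u^2+F(u,X_u,\nu_u[u])\Big)du+U(s,\Theta_s,\nu_s)\Big].
\end{equation}
It follows that $U$ is uniformly $\frac12$-H\"older in time. By interpolation, $DU$ and $D^2U$ are uniformly continuous.

\medskip
\emph{Step 2: the linearized equilibrium.}
Fix $t$. The cost $c(t,\nu)$ is the fixed point of
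\[
\TT(c,\nu)=\FF\Big(\Big(\int\mathrm{Law}(X_s^{\theta,c})\,\nu(d\theta)\Big)_{s\in[t,T]}\Big).
\]
For a smooth bounded test function $\varphi$, Theorem \ref{thm:smooth} bounds the first three derivatives of $(\theta,c)\mapsto\E\varphi(X^{\theta,c}_s)$ in terms of those of $\varphi$. We apply this to the flat derivatives in the Taylor expansions of $F$ and $G$. It shows that $(c,\lambda)\mapsto\TT(c,\nu+\lambda(\nu'-\nu))$ is $C^3$ from $\cC\times[0,1]$ to $\cC$. Its derivatives are bounded uniformly in $t,\nu,\nu'$, for $c$ in bounded sets.

We claim that $R=(I-D_c\TT)^{-1}$ exists at the equilibrium and is uniformly bounded. Let $X=X^{\vartheta,c}$. For a square integrable control $\beta$ adapted to $(\vartheta,W)$, define $\mathbb A\beta\in\cC$ by
\[
\mathbb A\beta=\Big(\E\Big[\partial_y\frac{\delta F}{\delta m}(s,x,m_s,X_s)(\cK\beta)_s\Big],\
\E\Big[\partial_y\frac{\delta G}{\delta m}(x,m_T,X_T)(\cK\beta)_T\Big]\Big).
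\]
Then $|\mathbb A\beta|_6\le C\|\beta\|_2$. Differentiating \eqref{eq:foc} in $c$ shows that $D_c\TT\,\dot c=\mathbb A\beta$, where $\beta$ solves
\[
\langle H\beta,\eta\rangle=-\E[(\Phi_t^{\dot c})'(X)\cK\eta]\qquad\text{for all }\eta .
\]
So for $b\in\cC$, the equation $\dot c-D_c\TT\,\dot c=b$ is equivalent to $\dot c=b+\mathbb A\beta$ together with
\[
\langle H\beta,\eta\rangle+\E[(\Phi_t^{\mathbb A\beta})'(X)\cK\eta]=-\E[(\Phi_t^{b})'(X)\cK\eta]\qquad\text{for all }\eta .
\]
For $\eta=\beta$, the first term is at least $2\gamma\|\beta\|_2^2$ by \eqref{eq:coer}. The second is nonnegative: apply monotonicity to the laws of $X_s+\varepsilon(\cK\beta)_s$ and $X_s$, divide by $\varepsilon^2$, and let $\varepsilon\to0$. The Lax--Milgram theorem proves the claim.

\medskip
\emph{Step 3: the derivative in the measure.}
Put
\[
b(\theta')=\Big(\E\frac{\delta F}{\delta m}(s,x,m_s,X_s^{\theta',c}),\ \E\frac{\delta G}{\delta m}(x,m_T,X_T^{\theta',c})\Big)\in\cC .
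\]
This function has three bounded derivatives in $\theta'$. The curve $\lambda\mapsto c(t,\nu+\lambda(\nu'-\nu))$ is continuous by Proposition \ref{prop:eq}. By Step 2 and implicit differentiation, it is $C^2$ with uniformly bounded derivatives. Its derivative at $0$ is $\int Rb(\theta')(\nu'-\nu)(d\theta')$, and the same formula holds at every $\lambda$ with the corresponding $R$ and $b$. Therefore
\begin{gather}
\dU(t,\theta,\nu,\theta')=D_cV^c(t,\theta)\,R\Big(b(\theta')-\int b\,d\nu\Big),\label{eq:dU}\\
|c(t,\nu)-c(t,\nu')|_6\le C\|\nu-\nu'\|_{\rm TV}.\label{eq:TV}
\end{gather}

The function \eqref{eq:dU} is the uniform limit, as $\lambda\downarrow0$, of
\[
\lambda^{-1}\big[U(t,\theta,\nu+\lambda(\delta_{\theta'}-\nu))-U(t,\theta,\nu)\big].
\]
Hence it is uniformly continuous. By interpolation, so are its first two derivatives in $\theta'$.

\medskip
\emph{Step 4: the equation.}
In \eqref{eq:dpp}, expand $U(s,\Theta_s,\nu_s)-U(s,\theta,\nu)$ by It\^o's formula in the state and in the measure, keeping the first argument fixed. Divide by $s-t$ and let $s\downarrow t$. The optimal feedback at time $t$ is $-DU(t,\cdot,\nu)K_t$, so we obtain \eqref{eq:master} with the right derivative in time. All the other terms are continuous, because $K$ is Lipschitz. Hence $U$ is $C^1$ in time and is a classical solution.
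\end{proof}

\section{Approximation of the Nash system}\label{sec:nash}

In this section (M) holds and $(F,G)$ is smooth and monotone. For $N\ge2$, put
\[
\nu^i=\frac1{N-1}\sum_{j\ne i}\delta_{\theta^j},\qquad u^i(t,\theta^1,\dots,\theta^N)=U(t,\theta^i,\nu^i).
\]
We write $D_j$ for the derivative in $\theta^j$. As in \cite{CDLL,FZ}, these functions nearly solve the Nash system.

\begin{Proposition}\label{prop:nash}
There is a constant $C$, independent of $N$, such that at every point
\begin{multline*}
\Big|\partial_tu^i+\frac{\sigma^2}2\sum_{j}D_j^2u^i(\one,\one)-\frac12(D_iu^iK_t)^2\\
-\sum_{j\ne i}(D_ju^jK_t)(D_ju^iK_t)+F(t,\theta^i(t),\nu^i[t])\Big|\le\frac CN .
\end{multline*}
\end{Proposition}

\begin{proof}
Let $j\ne i$. At the equilibrium, the first two derivatives of $\TT(c,\nu^i)$ in $\theta^j$ are $\frac1{N-1}Db(\theta^j)$ and $\frac1{N-1}D^2b(\theta^j)+O(N^{-2})$. The mixed derivative in $(c,\theta^j)$ is $O(N^{-1})$. Implicit differentiation of $c=\TT(c,\nu^i)$ shows that $u^i$ is $C^3$ in the states. With \eqref{eq:dU}, it gives
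\[
D_ju^i=\frac1{N-1}D'\dU(t,\theta^i,\nu^i,\theta^j),\qquad
D_j^2u^i=\frac1{N-1}D'^2\dU(t,\theta^i,\nu^i,\theta^j)+O(N^{-2}).
\]
By \eqref{eq:TV}, $D_ju^j=DU(t,\theta^j,\nu^i)+O(N^{-1})$. Substitute these three relations into \eqref{eq:master} at $(t,\theta^i,\nu^i)$.
\end{proof}

\begin{Theorem}\label{thm:nash}
Assume \textup{(M)}, and let $(F,G)$ be smooth and monotone. Suppose that each bank $j$ uses the feedback $-DU(t,\theta^j,\nu^j)K_t$. From every initial time and state, the cost of bank $i$ is within $C/N$ of $u^i$. No bank can lower its cost by more than $C/N$ by an adapted square integrable deviation, while the others keep their feedbacks.
\end{Theorem}

\begin{proof}
The feedbacks are bounded and Lipschitz, so the dynamics are well defined under any such deviation. By interpolation, the first two derivatives of $u^i$ in the states are jointly continuous. It\^o's formula and Proposition \ref{prop:nash} give
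\[
J^i=u^i(t,\theta^1,\dots,\theta^N)+\tfrac12\E\int_t^T|\alpha^i_s+D_iu^iK_s|^2ds+O(N^{-1}),
\]
with an error that is uniform in $\alpha^i$. Both assertions follow.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

In the scalar lending game, the repayment schedule alone decides whether monotonicity is enough for a classical master equation. The criterion does not involve the volatility.

When maturities are mixtures of exponentials with finite mean rate, one Brownian motion per bank regularizes the whole forward curve. The master equation is then classically solvable on every horizon, without convexity or smallness, and it provides approximate equilibria with error $O(1/N)$.

When loans have a fixed maturity $\tau<T$, the smooth solution found in \cite{FZ} has no counterpart for general monotone costs. For any given smooth coupling, adding a suitable smooth, time-dependent running cost makes the value function nondifferentiable against every flow of measures.

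We have not treated common noise or vector-valued reserves, and we have not shown that the counterexample can be made independent of time. Theorem \ref{thm:nash} concerns approximate equilibria; it does not assert that the Nash system has an exact solution.

\appendix

\section{Mixtures of exponential maturities}\label{app}

We prove the first assertion of Example \ref{ex}. The computation is a finite-horizon relative of Vigon's construction of L\'evy processes from Wiener--Hopf factors with decreasing L\'evy densities \cite{Vigon}.

Condition (M) is preserved when schedules converge pointwise to a schedule. We may therefore assume that $K(s)=\sum_j\pi_je^{-\lambda_js}$ is a finite sum with all $\lambda_j>0$. Let $\hat K$ be its Laplace transform. The rational function
\[
z\hat K(z)=\sum_j\frac{\pi_jz}{z+\lambda_j}
\]
tends to $1$ at infinity, has all its zeros in $(-\infty,0]$, and has a positive derivative at each of them. Hence $1/(z\hat K(z))=1+\hat r(z)$, where $r(s)=\sum_kb_ke^{-\mu_ks}$ with $b_k>0$ and $\mu_k\ge0$.

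Let $\Pi=-r'$, which is nonnegative and nonincreasing. For $Y\in H^1(0,T)$, define
\[
\mathcal DY=(Y+r*Y)'=Y'+r(0)Y-\Pi*Y .
\]
Then $\mathcal D=\cK^{-1}$ on $\cH$, and $\mathcal D\one=r$.

Let $Y,Z\in H^1(0,T)$ be nonnegative with $YZ=0$. The products $Y'Z'$, $Y'Z$ and $YZ'$ vanish almost everywhere, so
\begin{align*}
\int\mathcal DY\,\mathcal DZ={}&-\int Y'(\Pi*Z)-\int Z'(\Pi*Y)\\
&-\iint Y(s)Z(s')\Big[r(0)\Pi(|s-s'|)-\int_{s\vee s'}^T\Pi(u-s)\Pi(u-s')du\Big]ds\,ds' .
\end{align*}
Integration by parts gives
\[
\int Y'(\Pi*Z)=Y(T)(\Pi*Z)(T)-\int Y(\Pi'*Z)\ge0,
\]
and likewise with $Y$ and $Z$ exchanged. The bracket is nonnegative, because $\Pi$ is nonincreasing and $\int_0^\infty\Pi\le r(0)$. Therefore
\begin{equation}\label{eq:dir}
\int\mathcal DY\,\mathcal DZ\le0 .
\end{equation}

Now let $Y\in\cH$. Applying \eqref{eq:dir} to $Y^+$ and $Y^-$ gives $\|\,|Y|\,\|_\cH\le\|Y\|_\cH$.

Next put $Z=(Y-1)^+$. Since $Y\wedge1=\one-(1-Y)^+$, \eqref{eq:dir} gives
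\[
\langle Y\wedge1,Z\rangle_\cH\ge\int r\,\mathcal DZ=r(T)(Z+r*Z)(T)+\int\Pi\,(Z+r*Z)\ge0 .
\]
As $Y=Y\wedge1+Z$, we obtain $\|Y\wedge1\|_\cH\le\|Y\|_\cH$.

By \eqref{eq:rkhs}, the form $y^\top\Gamma_S^{-1}y$ does not increase under $y\mapsto|y|$ or $y\mapsto y\wedge1$. Taking for $y$ the difference of two coordinate vectors gives the sign of the off-diagonal entries. Taking $\one$ plus a small positive multiple of a coordinate vector gives the sign of the row sums. This is (M). \qed

\end{document}
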